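# A Sharp Line Search Threshold for the Normalized Rank-One Fitting Method for Symmetric Positive Definite Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rank-one fitting update adds a multiple of $F(x_k)F(x_k)^T$ to the iteration matrix. We ask when it can remove the effect of ill-conditioning, for systems $F(x)=0$ in $R^n$ whose Jacobian is continuous, symmetric, bounded and uniformly positive definite. Each update is normalized to multiply the determinant by a fixed $\beta^2>1$. The steps satisfy the Goldstein conditions, with constants $\sigma_1\le\sigma_2$, for the potential of $F$. Three results are proved: 1) For $n\ge3$, the method converges for all such systems and all starting data if and only if $\sigma_2<1-(\beta^{2-2/n}-1)/(2\beta-2)$, a number less than $1/n$; 2) Below this threshold the convergence is R-linear with a factor independent of $F$, and with explicit parameters a linear system of condition number $\kappa$ is solved in $O(n^2\ln(2\kappa/\varepsilon))$ iterations; 3) For every $\beta>1$, exact line search fails on some linear system in three unknowns.

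**Keywords:** Rank-One Update, Space Dilation, Goldstein Line Search, Global Convergence, Nonlinear Equations

## 1. Introduction

We study the system

$$F(x)=0,\qquad x\in R^n,\quad n\ge2, \tag{1}$$

where $F$ is a $C^1$ map with symmetric positive definite Jacobian. Then $F=\nabla f$ for the potential

$$f(x)=\int_0^1F(tx)^Tx\,dt, \tag{2}$$

and solving (1) amounts to minimizing $f$. With $F_k=F(x_k)$, a variable metric method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k+F_k=0. \tag{3}$$

Many methods exploit symmetry of the Jacobian, even when it is indefinite. Quasi-Newton methods were given by Li and Fukushima [1] and by Gu, Li, Qi and Zhou [2]. Su, Zhang and Zhao [3] obtained global linear rates which are free of the dimension but depend on the conditioning. Rank-one fitting was proposed for minimization by Xu and Liu [4]. Yuan, Wang and Wei [5] adapted it to symmetric equations in the form

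$$B_{k+1}=B_k+v_kv_k^T,\qquad v_k=\delta_0\alpha_kF_k. \tag{4}$$

This update uses no secant equation and stays positive definite under every line search. The analysis in [5] rests on $\sum\|v_k\|^2<\infty$, so the update eventually has no effect. Its authors also advise against a large $\delta_0$.

Can the update be kept active, so that it removes the condition number, and does the choice of line search then matter? To make this precise, we replace $\delta_0$ by a constant divided by the length of the step in the metric $B_k$. With a parameter $\beta>1$, $H_k=B_k^{-1}$ and $h_k=F_k^TH_kF_k$, this gives

$$B_{k+1}=B_k+(\beta^2-1)\frac{F_kF_k^T}{h_k},\qquad H_{k+1}=H_k-(1-\beta^{-2})\frac{H_kF_kF_k^TH_k}{h_k}. \tag{5}$$

The step-size obeys the Goldstein conditions [6]

$$\sigma_1\alpha_kh_k\le f(x_k)-f(x_k+\alpha_kd_k)\le\sigma_2\alpha_kh_k. \tag{6}$$

For affine $F$, the choice $\sigma_1=\sigma_2=1/2$ is exact line search. A small $\sigma_2$ forces the step to go well beyond the minimizer on the line. The answer is governed by

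$$\sigma_*=1-\frac{\beta^{2-2/n}-1}{2(\beta-1)}. \tag{7}$$

Suppose the Jacobian is bounded and uniformly positive definite. If $\sigma_2<\sigma_*$, the method converges with an R-linear factor that does not depend on $F$. If $n\ge3$ and $\sigma_2\ge\sigma_*$, it can converge to a point that is not a solution. Thus, for $n\ge3$, the parameters that guarantee convergence are exactly those that guarantee a rate free of the condition number.

The closest earlier work is that of Shor [7, Ch. 3], since (5) is his space dilation along the gradient. His linearly convergent version takes its step-size from the optimal value and from growth constants of $f$. The ellipsoid method uses the same update and needs a ball containing the solution. Neither is a descent method. Shor also observed that dilation along the gradient is unsuited to monotone descent on nonsmooth functions. His r-algorithm dilates along differences of gradients instead; see Burke, Lewis and Overton [8] for its behavior on quadratics. We know of no earlier convergence criterion for (5) with a descent line search. The method below uses neither the optimal value nor a bound on the solution.

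Some of our tools have precedents. Comparing a trace with a determinant is classical [7,9]; the new ingredient is a correction to the trace that produces the exact threshold. Counterexamples in which an orbit is prescribed first and a function is fitted afterwards have been given for BFGS by Mascarenhas [10] and for DFP by Liu et al. [11].

Below, $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_n$ are the coordinate vectors, $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. Section 2 gives the algorithm. Section 3 proves convergence below the threshold, and Section 4 shows that the threshold is exact.

## 2. Algorithm

Formulas (3), (5) and (6) define the following method.

**Normalized Rank-One Fitting Algorithm (NRFA).**

Step 0: Choose $x_0\in R^n$, a symmetric positive definite $B_0$, and constants $\beta>1$ and $0<\sigma_1\le\sigma_2<1$. Set $k:=0$.

Step 1: Stop if $F_k=0$. Otherwise put $d_k=-H_kF_k$.

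Step 2: Take any $\alpha_k>0$ satisfying (6).

Step 3: Put $x_{k+1}=x_k+\alpha_kd_k$.

Step 4: Compute $H_{k+1}$ from (5), increase $k$ by one and return to Step 1.

**Remark 1.** a) Every $B_k$ is positive definite, and $\det B_{k+1}=\beta^2\det B_k$.

b) NRFA is invariant under a nonsingular substitution $x=Sz$, with $F$ replaced by $S^TF(Sz)$ and $B_k$ by $S^TB_kS$.

c) In [5], the vector $F_k$ in (3) is replaced by a difference approximation of $\nabla F(x_k)F_k$, in order to cover indefinite Jacobians. In that setting the update can be invisible, whatever its weights. Take $F(u,v)=(C^Tv,Cu-b)$ with $C$ nonsingular, and start from $v=0$ and $B_0=I$. By induction, $F_k$ lies in the second block and $\nabla F(x_k)F_k$ lies in the first, where $B_k$ remains the identity. This is why we use (3) and assume positive definiteness.

d) For $0<w<2$ put

$$\Lambda(w)=\frac{\beta^2}{1+w(\beta-1)}.$$

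Then, for $0<\sigma<1$,

$$\sigma<\sigma_*\iff\Lambda(2-2\sigma)^n<\beta^2. \tag{8}$$

If $n=2$, then $\sigma_*=1/2$. If $n\ge3$, then $\sigma_*$ decreases from $1/n$ to $-\infty$ as $\beta$ increases from $1$. For $\beta=1+t/n$ with $t>0$ fixed, $n\sigma_*\to1-t/2$ as $n\to\infty$.

## 3. Convergence Analysis

Let $\Omega=\{x\mid f(x)\le f(x_0)\}$. We make the following assumption.

**Assumption A.** $F$ is continuously differentiable on $R^n$, its Jacobian is symmetric, and there are constants $M\ge m>0$ with

$$m\|d\|^2\le d^T\nabla F(x)d\le M\|d\|^2\qquad\text{for all }x,d\in R^n.$$

Then $\Omega$ is compact and convex, and (1) has a unique solution $x^*$. Write $f^*=f(x^*)$. The boundary value problem tested in [5] satisfies Assumption A. Statements about limits refer to runs that do not stop at $x^*$.

Since $-F_k^Ts_k=\alpha_kh_k>0$, we may define

$$\omega_k=\frac{2(f_{k+1}-f_k-F_k^Ts_k)}{-F_k^Ts_k},\qquad\hat\omega_k=\frac{y_k^Ts_k}{-F_k^Ts_k}. \tag{9}$$

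**Lemma 3.1** Under Assumption A, NRFA is well defined, and

$$2-2\sigma_2\le\omega_k\le2-2\sigma_1,\qquad s_k\to0,\qquad\hat\omega_k-\omega_k\to0.$$

**Proof.** The quotient $(f_k-f(x_k+\alpha d_k))/(\alpha h_k)$ is continuous in $\alpha>0$. It tends to $1$ as $\alpha\to0$ and to $-\infty$ as $\alpha\to\infty$. Hence (6) can be satisfied. The bounds on $\omega_k$ restate (6).

Taylor's formula gives $\omega_k\alpha_kh_k\ge m\|s_k\|^2$, so $f_k-f_{k+1}\ge\sigma_1m\|s_k\|^2/2$. Therefore $s_k\to0$. By uniform continuity of $\nabla F$ on $\Omega$, both numerators in (9) equal $(1+o(1))s_k^T\nabla F(x_k)s_k$. Thus $\hat\omega_k/\omega_k\to1$. ∎

For the rest of this section let $\sigma_2<\sigma_*$, and put

$$\omega=2-2\sigma_2\in(1,2),\quad\Lambda=\Lambda(\omega),\quad a=\frac{\omega-1}{\beta},\quad b=\frac{1-a}{\beta},\quad c=\frac{\beta-1}{b\Lambda}.$$

These numbers are positive, and $a^2+\omega b=a+b=1/\Lambda<1$. Moreover,

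$$1+c\Lambda^2b^2=\Lambda,\qquad\beta^2+c\Lambda^2a^2=\Lambda(1+c). \tag{10}$$

Indeed, the left side of the first identity is $1+\Lambda b(\beta-1)=\Lambda(a+\beta b)=\Lambda$. The difference of the two identities reads $c\Lambda(1-a+b)=\beta^2-1$, which holds because $1-a=\beta b$.

For a positive definite $B$ and $g\ne0$, define the corrected trace

$$\Psi(B,g)=\operatorname{tr}B+c\,\frac{\|g\|^2}{g^TB^{-1}g}.$$

It lies between $\operatorname{tr}B$ and $(1+c)\operatorname{tr}B$. The next lemma shows that, while the residual is nearly constant, $\Psi$ grows by a factor of at most about $\Lambda$ per step.

**Lemma 3.2** Let $B=H^{-1}$ be symmetric positive definite, and let $g,g_+\ne0$. Put $h=g^THg$ and $B_+=B+(\beta^2-1)gg^T/h$. Write $g_+=(1-\hat\omega)g+r$ with $r^THg=0$. Suppose that $\nu\ge1$ and $\tau\in[0,1]$ satisfy

$$(\omega-1)^2\|g_+\|^2\le\nu(\hat\omega-1)^2\|g\|^2,\qquad(1-\tau)\omega^2\|g_+\|^2\le\nu\|r\|^2. \tag{11}$$

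Then

$$\Psi(B_+,g_+)\le\nu\Lambda\,[1+(a^{-2}-1)\tau]\,\Psi(B,g). \tag{12}$$

**Proof.** Put $p=\|g\|^2/h$, $P=\operatorname{tr}B-p$ and $p_+=\|g_+\|^2/(g_+^TB_+^{-1}g_+)$. Then

$$\Psi(B,g)=P+(1+c)p,\qquad\Psi(B_+,g_+)=P+\beta^2p+cp_+.$$

If $z_1,\dots,z_n$ is an $H$-orthonormal basis, then $B=\sum z_iz_i^T$. Take $z_1$ parallel to $g$ and, if $r\ne0$, take $z_2$ parallel to $r$. Then $P=\sum_{i\ge2}\|z_i\|^2>0$ and $r^THr\ge\|r\|^2/P$. By (5),

$$g_+^TB_+^{-1}g_+=\beta^{-2}(\hat\omega-1)^2h+r^THr.$$

Together with (11), this gives

$$\frac{\nu}{p_+}\ge(1-\tau)\Big(\frac{a^2}{p}+\frac{\omega^2}{P}\Big)+\tau\,\frac{a^2}{p}.$$

By the Cauchy–Schwarz inequality,

$$\Big(\frac{a^2}{p}+\frac{\omega^2}{P}\Big)(a^2p+b^2P)\ge(a^2+\omega b)^2=\Lambda^{-2}.$$

Since $t\mapsto1/t$ is convex, it follows that

$$p_+/\nu\le(1-\tau)\Lambda^2(a^2p+b^2P)+\tau a^{-2}p.$$

Using $\nu\ge1$ and (10), we obtain

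$$\Psi(B_+,g_+)/\nu\le(1-\tau)\Lambda\Psi(B,g)+\tau\,[P+(\beta^2+ca^{-2})p].$$

The last bracket is at most $a^{-2}\Psi(B,g)$, because $a^{-2}>\beta^2>1$. As $\Lambda>1$, (12) follows. ∎

We can now prove the convergence theorem.

**Theorem 3.1** Let Assumption A hold and let $\sigma_2<\sigma_*$. Put

$$\mu=\frac{4\sigma_1(1-\sigma_1)}{a^{-2}-1},\qquad\rho=(\Lambda\beta^{-2/n})^{\mu}<1.$$

Then every run of NRFA either stops at $x^*$ or converges to $x^*$ with

$$\limsup_{k\to\infty}(f_k-f^*)^{1/k}\le\rho. \tag{13}$$

If $F(x)=A(x-x^*)$, and $\kappa$ is the ratio of the largest to the smallest eigenvalue of $B_0^{-1}A$, then at every iteration

$$f_k-f^*\le((1+c)\kappa)^{\mu}\rho^k(f_0-f^*). \tag{14}$$

**Proof.** By Remark 1 b) we may assume $\nabla F(x^*)=I$. Put $r_k=y_k+\hat\omega_kF_k$. Then $F_{k+1}=(1-\hat\omega_k)F_k+r_k$. Also $r_k^Ts_k=0$, so $r_k^TH_kF_k=0$.

Suppose that (11) holds for $g=F_j$ and $g_+=F_{j+1}$, with numbers $\nu_j,\tau_j$, for all $j\ge k_0$. The arithmetic-geometric mean inequality gives

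$$\Psi(B_k,F_k)\ge n(\det B_{k_0})^{1/n}\beta^{2(k-k_0)/n}\ge\frac{\beta^{2(k-k_0)/n}\,\Psi(B_{k_0},F_{k_0})}{(1+c)\operatorname{cond}B_{k_0}}.$$

Comparing this with (12), we find

$$\sum_{j=k_0}^{k-1}\big[\ln\nu_j+(a^{-2}-1)\tau_j\big]\ge(k-k_0)\ln\frac{\beta^{2/n}}{\Lambda}-\ln\big((1+c)\operatorname{cond}B_{k_0}\big). \tag{15}$$

By (8), the right side grows linearly in $k$.

*Convergence.* If the decreasing sequence $f_k$ does not tend to $f^*$, then $\|F_k\|$ is bounded away from zero. Lemma 3.1 gives $y_k\to0$, and hence

$$\|F_{k+1}\|/\|F_k\|\to1,\qquad\|r_k\|/\|F_k\|-\omega_k\to0.$$

Since $\omega_k\ge\omega>1$, (11) holds for large $k$ with $\tau_k=0$ and $\nu_k\to1$. This contradicts (15). Therefore $x_k\to x^*$.

*Rate.* Let $Q_k$ be the orthogonal projector onto the line spanned by $s_k$, and put $\pi_k=\|Q_kF_k\|^2/\|F_k\|^2$. We have

$$s_k=-\bar\omega_kQ_kF_k,\qquad\bar\omega_k=\|s_k\|^2/(-F_k^Ts_k).$$

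Since $\nabla F(x^*)=I$, we have $\bar\omega_k/\omega_k\to1$ and $y_k=s_k+o(\|s_k\|)$. Consequently,

$$F_{k+1}=(I-\omega_kQ_k)F_k+o(\|F_k\|),\qquad r_k=\omega_k(I-Q_k)F_k+o(\|F_k\|).$$

It follows that $\|F_{k+1}\|\le(1+o(1))\|F_k\|$ and $\|r_k\|^2\ge\omega^2(1-\pi_k-o(1))\|F_k\|^2$. So (11) holds for large $k$ with $\nu_k\to1$ and $\tau_k=\min\{1,\pi_k+o(1)\}$. Now (15) gives

$$\liminf_{k\to\infty}\frac1k\sum_{j<k}\pi_j\ge\frac{\ln(\beta^{2/n}/\Lambda)}{a^{-2}-1}. \tag{16}$$

Also $f_k-f_{k+1}=(1-\omega_k/2)\bar\omega_k\pi_k\|F_k\|^2$ and $f_k-f^*=(1+o(1))\|F_k\|^2/2$. Hence

$$\frac{f_{k+1}-f^*}{f_k-f^*}=1-(1+o(1))\,\omega_k(2-\omega_k)\pi_k. \tag{17}$$

Since $1<\omega_k\le2-2\sigma_1$, we have $\omega_k(2-\omega_k)\ge4\sigma_1(1-\sigma_1)$. Thus (16), (17) and $1-t\le\exp(-t)$ give (13).

For affine $F$, all the $o(\cdot)$ terms vanish. Then (15) holds with $k_0=0$, $\nu_j=1$, $\tau_j=\pi_j$ and $\operatorname{cond}B_0=\kappa$, and (17) gives (14). ∎

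**Corollary 3.1** Let Assumption A hold, and take $\beta=1+\frac1{2n}$, $\sigma_1=\frac1{8n}$ and $\sigma_2=\frac1{4n}$. Then (13) holds with $\rho\le\exp(-3/(64n^2))$. If $F$ is affine and $0<\varepsilon<1$, then $f_k-f^*\le\varepsilon(f_0-f^*)$ for

$$k\ge\tfrac83n^2\big(\ln(2\kappa)+8\ln(1/\varepsilon)\big).$$

**Proof.** Put $\gamma=1/(2n)\le1/4$. Then $\omega=2-\gamma$ and $\Lambda\le1+2\gamma^2$, so

$$\ln(\beta^{2/n}/\Lambda)\ge4\gamma(\gamma-\gamma^2/2)-2\gamma^2\ge3/(8n^2).$$

Moreover, $c=(1+2\gamma-\gamma^2)/2<1$ and $\mu=(1-\gamma/4)(1-\gamma)^2/4>1/8$. Apply (8) and Theorem 3.1. ∎

## 4. Nonconvergence Results

The counterexamples are built from pieces in which the residual oscillates along one line. For $0<w<2$ put

$$q=\frac{\beta}{\Lambda(w)}\in(0,2),\qquad\xi=\frac{w(\beta+1-w)}{\beta^2}\in(0,1).$$

The number $q-1$ has the sign of $w-1$. Let $H$ be positive definite and $h=g^THg>0$. We call $(H,g,y)$ *balanced* if

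$$g^THy=-wh,\qquad y^THy=(w^2+\xi)h. \tag{18}$$

**Lemma 4.1** Let $(H,g,y)$ be balanced, and let $H_+$ be the update (5) of $H$ with the vector $g$. Put $g_+=g+y$ and $\Pi=\operatorname{span}\{g,y\}$. Then $(H_+,g_+,-qy)$ is balanced, $g_+^TH_+g_+=h/\Lambda(w)$, and $H_+\Pi=H\Pi$.

**Proof.** Write $y=-wg+r$, so that $r^THg=0$ and $r^THr=\xi h$. Then $H_+g=\beta^{-2}Hg$ and $H_+r=Hr$, which proves the last claim. These relations also give

$$g_+^TH_+g_+=\frac{h}{\Lambda(w)},\qquad g_+^TH_+y=\frac{wh}{\beta},\qquad y^TH_+y=\frac{w(\beta+1)h}{\beta^2}.$$

Since $w^2+\xi=w(\beta+1)/\Lambda(w)$, the new triple satisfies (18). ∎

A *sweep* starts from a balanced triple $(H_0,g_0,t_0e)$ with $\|e\|=1$ and applies Lemma 4.1 repeatedly. With indices local to the sweep,

$$t_i=(-q)^it_0,\qquad g_i=z+\zeta_ie,\qquad\zeta_{i+1}=\zeta_i+t_i,\qquad h_i=h_0\Lambda(w)^{-i},$$

where $z\perp e$ is fixed. We attach to the sweep the steps

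$$s_i=-\frac{t_i^2}{wh_i}H_ig_i. \tag{19}$$

In all our sweeps, $H_0\Pi=\operatorname{span}\{u,e\}$ for a vector $u$ with $u\perp e$ and $u^Tz=1$. By Lemma 4.1, $s_i$ stays in this plane. Its inner products with $e$ and $g_i$ follow from (18) and (19), and we get

$$s_i=t_ie-t_i(t_i/w+\zeta_i)u,\qquad g_i^Ts_i=-t_i^2/w. \tag{20}$$

Summing a geometric series shows that, over any block of consecutive indices,

$$\Big|\sum t_i\Big|\ge\frac{|q-1|}{q+1}\sum|t_i|. \tag{21}$$

The next lemma turns such data into an equation.

**Lemma 4.2** For every $n$, $K\ge1$ and $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. Let $\sigma\in(0,1)$, and let $g_k$ and $s_k\ne0$ be vectors in $R^n$ such that

$$\sum_{k\ge0}\|s_k\|\le1,\qquad\sum_{i=k}^{l-1}\|s_i\|\le K\Big\|\sum_{i=k}^{l-1}s_i\Big\|\quad(k<l), \tag{22}$$

$$\|g_{k+1}-g_k-s_k\|\le\eta_k\|s_k\|,\qquad\big|(2-2\sigma)g_k^Ts_k+\|s_k\|^2\big|\le\eta_k\|s_k\|^2, \tag{23}$$

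where $\eta_k\le\eta$ and $\eta_k\to0$. Put $x_0=g_0$ and $x_{k+1}=x_k+s_k$. Then there is $f\in C^2(R^n)$ with $\|\nabla^2f-I\|\le\varepsilon$ everywhere and

$$\nabla f(x_k)=g_k,\qquad f(x_{k+1})-f(x_k)=\sigma g_k^Ts_k\qquad(k\ge0).$$

**Proof.** We use the following case of Whitney's extension theorem [12; 13, Ch. VI], in which the prescribed second derivatives are zero. Let $E\subset R^n$ be compact, and let $\phi:E\to R$ and $\psi:E\to R^n$. Suppose that $|\phi|$, $\|\psi\|$ and the quotients

$$\frac{\|\psi(x')-\psi(x)\|}{\|x'-x\|},\qquad\frac{|\phi(x')-\phi(x)-\psi(x)^T(x'-x)|}{\|x'-x\|^2}$$

are at most $\delta$, and that the quotients tend to zero uniformly as $\|x'-x\|\to0$. Then $\phi$ has a $C^2$ extension to $R^n$ with gradient $\psi$ on $E$ and $\|\nabla^2\phi\|\le C_n\delta$, where $C_n$ depends only on $n$.

Define $f_0=\|x_0\|^2/2$ and $f_{k+1}=f_k+\sigma g_k^Ts_k$. Put $\phi_k=f_k-\|x_k\|^2/2$ and $\psi_k=g_k-x_k$. Then $\phi_0=0$ and $\psi_0=0$, and (23) becomes

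$$\|\psi_{k+1}-\psi_k\|\le\eta_k\|s_k\|,\qquad|\phi_{k+1}-\phi_k-\psi_k^Ts_k|\le\tfrac12\eta_k\|s_k\|^2.$$

Let $\bar\eta_k=\sup_{i\ge k}\eta_i$. Summation and (22) give, for $k<l$,

$$\|\psi_l-\psi_k\|\le\bar\eta_kK\|x_l-x_k\|,\qquad|\phi_l-\phi_k-\psi_k^T(x_l-x_k)|\le\tfrac12\bar\eta_kK^2\|x_l-x_k\|^2.$$

The sequences $x_k,\phi_k,\psi_k$ converge, and these bounds extend to $l=\infty$. Thus both Whitney quotients for the pair $x_k,x_l$, taken in either order, are at most $2K^2\bar\eta_k$.

Moreover, $\|x_l-x_k\|\ge\|s_k\|/K$ for $k<l\le\infty$. So the points are distinct, and their distance can tend to zero only if $k\to\infty$. Apply Whitney's theorem to $E=\{x_k\mid0\le k\le\infty\}$ with $\eta=\varepsilon/(2K^2C_n)$, and put $f=\phi+\|x\|^2/2$. ∎

**Theorem 4.1** Let $\beta>1$ and $\sigma,\varepsilon\in(0,1)$. Suppose either that $n\ge2$ and $\sigma>1/2$, or that $n\ge3$ and $\sigma_*\le\sigma<1/2$. Then there are $F$ satisfying Assumption A with $\|\nabla F-I\|\le\varepsilon$ everywhere, and data $x_0,B_0$, such that NRFA with $\sigma_1=\sigma_2=\sigma$ converges to a point where $\|F\|\ge1/2$.

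**Proof.** Put $\omega=2-2\sigma$. It suffices to construct vectors $g_k$ with $\|g_k\|\ge1/2$, matrices $H_k$ obeying (5) with $g_k$ in place of $F_k$, and positive multiples $s_k$ of $-H_kg_k$, for which Lemma 4.2 applies. Then $F=\nabla f$ is the required map.

*Case 1: $\sigma>1/2$.* Use one infinite sweep with $w=\omega<1$, so that $q<1$. Take $z=u=e_1$, $e=e_2$ and $\zeta_0=-t_0/(1+q)$. Let $H_0$ be block diagonal, equal to the identity on $\Pi^\perp$, and determined on $\Pi$ by (18) with $h_0=1$. It is positive definite because $\xi>0$.

Then $\zeta_i=-t_i/(1+q)$, so (20) gives $s_i=t_ie+O(t_i^2)$. Hence (23) holds with $\eta_i=O(|t_i|)$. By (21), (22) holds with a fixed $K$ for all small $t_0>0$. Lemma 4.2 applies once $t_0$ is small enough.

*Case 2: $\sigma_*\le\sigma<1/2$.* Now $1<\omega<2$, and $\Lambda(\omega)^n\ge\beta^2$ by (8). The oscillation in a sweep grows. We therefore stop each sweep early and begin a much smaller one in a new direction. Below, $C$ and $c_0$ denote positive constants that depend only on $n,\beta,\sigma$.

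Let $H$ be positive definite with largest eigenvalue $\lambda$, let $\hat h=\hat g^TH\hat g$, and let $0<Y\le1$. Call $(H,\hat g,Y)$ a *node* if

$$\|H\hat g\|\le\frac{4\hat h}{Y},\qquad\det H\le\frac{4\lambda^{n-2}\hat h^2}{Y^2},\qquad\|\hat g\|\ge\frac{1+Y}{2}. \tag{24}$$

Its *level* is

$$\ell=\ln\big(Y^{2n-2}\det H/\hat h^n\big).$$

Nodes of arbitrarily large level exist: take $H=\operatorname{diag}(1,1,\lambda,\dots,\lambda)$, $\hat g=e_1$ and $Y=1$. We show that every node of sufficiently large level leads, by one sweep, to a node of level at least $\ell+1$.

*a) Starting the sweep.* Put $\gamma=\ell^{-1/2}$ and $w=\omega-\gamma$. For large $\ell$ we have $w\ge(1+\omega)/2$, so $q-1$ and $\xi$ are bounded below by positive constants. Put $\delta=(\hat h/\lambda)^{1/2}$. The second inequality in (24) gives

$$\delta\le2Y\exp(-\ell/(2n-4)). \tag{25}$$

Let $e$ be a unit vector with $He=\lambda e$, and define

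$$z=\hat g-(e^T\hat g)e,\qquad\tilde h=z^THz,\qquad u=Hz/\tilde h.$$

The first inequality in (24) gives $|e^T\hat g|\le4\delta^2/Y$. So, for large $\ell$,

$$\tilde h=\hat h-\lambda(e^T\hat g)^2\in[\hat h/2,\hat h],\qquad\|z\|\ge\tfrac12+\tfrac Y4.$$

The vector $Hz$ is the orthogonal projection of $H\hat g$ onto $e^\perp$. Hence $u\perp e$, $u^Tz=1$ and $\|u\|\le8/Y$. Set

$$H_0=H,\qquad\zeta_0=-w\sqrt{\tilde h/(\xi\lambda)},\qquad t_0=(w^2+\xi)\sqrt{\tilde h/(\xi\lambda)},\qquad g_0=z+\zeta_0e.$$

Then $h_0=\tilde h(w^2+\xi)/\xi$, the triple $(H_0,g_0,t_0e)$ satisfies (18), and $H_0\Pi=\operatorname{span}\{u,e\}$. Also

$$t_0\le C\delta,\qquad\|g_0-\hat g\|\le C\delta. \tag{26}$$

*b) Stopping the sweep.* Let $L$ be the first index with $|t_L|\ge\gamma Y$, and put $Y'=|t_L|$. Since $q<2$, (25) and (26) give, for large $\ell$,

$$L\ge c_0\ell,\qquad\gamma Y\le Y'\le2\gamma Y\le Y/2.$$

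The ratio $-\zeta_i/t_i$ starts in $[0,1]$ and evolves by $r\mapsto(1-r)/q$, so it stays in $[0,1]$. Therefore (20) yields

$$\|s_i-t_ie\|\le t_i^2\|u\|\le16\gamma|t_i|\qquad(0\le i\le L). \tag{27}$$

*c) The next node.* We check (24) for $(H_L,g_L,Y')$. The first inequality follows from (19) and (27) when $16\gamma\le1$. The third follows from $\|g_L\|\ge\|z\|$ and $Y'\le Y/2$.

For the second, the vectors $g_L,t_Le$ have $H_L$-Gram determinant $\xi h_L^2$ and Euclidean Gram determinant $\|z\|^2Y'^2$. So the compression of $H_L$ to $\Pi$ has determinant at most $4h_L^2/Y'^2$. By eigenvalue interlacing, this bounds the product of the two smallest eigenvalues of $H_L$, as required.

We have $\det H_L=\beta^{-2L}\det H$ and $h_L\le C\hat h\,\Lambda(w)^{-L}$. Furthermore,

$$\ln(\Lambda(w)^n/\beta^2)\ge n\ln(\Lambda(w)/\Lambda(\omega))\ge c_0\gamma.$$

Hence, for large $\ell$, the new level satisfies

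$$\ell'\ge\ell+(2n-2)\ln\gamma-C+c_0\gamma L\ge\ell-(n-1)\ln\ell-C+c_0^2\sqrt\ell\ge\ell+1.$$

*d) Joining the sweeps.* Repeat the construction indefinitely, and concatenate the triples $(H_i,g_i,s_i)$, $0\le i<L$, of the successive sweeps. The matrices obey (5) throughout, and $\|g_k\|\ge1/2$. The parameters $\gamma$ decrease to zero.

At a junction, $g_L$ is replaced by the first vector of the next sweep. By (25) and (26) at the new node, the change is at most

$$CY'\exp(-\ell'/(2n-4))\le\gamma|t_{L-1}|.$$

Together with (20), (27) and $\omega-w=\gamma$, this proves (23) with $\eta_k=C\gamma$, where $\gamma$ belongs to the sweep containing step $k$.

A sweep has total length at most $C\gamma Y$. Since $Y$ is at least halved at each node, all later sweeps together have length at most $C\gamma Y'\le2C\gamma|t_{L-1}|$.

Now take any block of consecutive steps. Its part in the first sweep that it meets obeys (21), up to the relative error $16\gamma$ in (27). If the block continues beyond that sweep, it contains the step with index $L-1$, and the continuation is a further relative error of at most $C\gamma$. Thus (22) holds with a fixed $K$ whenever the initial level is large. Taking that level large enough also gives $\eta_k\le\eta$, and Lemma 4.2 applies. ∎

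The value $\sigma=1/2$ remains. Here the method fails even on a linear system.

**Theorem 4.2** For every $n\ge3$ and $\beta>1$ there are a symmetric positive definite $A$ and data $x_0,B_0$ such that NRFA with exact line search, applied to $F(x)=Ax$, converges to a nonzero point.

**Proof.** It suffices to treat $n=3$, since further coordinates can be decoupled and started at zero.

By (5), $d_k$ is parallel to $H_{k+1}F_k$. Suppose that in suitable coordinates $B_{k+1}=I$, the vector $F_k$ is parallel to $e_1$, and the Jacobian is

$$T=\begin{pmatrix}a_1&b_1&0\\b_1&a_2&b_2\\0&b_2&a_3\end{pmatrix},\qquad b_1\ne0.$$

Exact line search makes $F_{k+1}$ a nonzero multiple of $e_2$, and

$$\frac{f_k-f_{k+1}}{f_k-f^*}=\frac1{a_1(T^{-1})_{11}}=\frac{\det T}{a_1(a_2a_3-b_2^2)}<1. \tag{28}$$

Put $r=(b_1^2+b_2^2)^{1/2}$ and pass to the orthonormal basis

$$e_2,\qquad(b_1e_1+b_2e_3)/r,\qquad(b_1e_3-b_2e_1)/r.$$

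In this basis $B_{k+2}=\operatorname{diag}(\beta^2,1,1)$. Rescaling the first coordinate restores the assumed form, with a Jacobian $\Phi(T)$ whose entries are

$$a_1'=\frac{a_2}{\beta^2},\quad a_2'=\frac{b_1^2a_1+b_2^2a_3}{r^2},\quad a_3'=\frac{b_2^2a_1+b_1^2a_3}{r^2},\quad b_1'=\frac r\beta,\quad b_2'=\frac{b_1b_2(a_3-a_1)}{r^2}.$$

The map $\Phi$ is smooth for $r>0$, whether or not $T$ is singular. It is positively homogeneous of degree one, and $\det\Phi(T)=\beta^{-2}\det T$.

Choose $\theta\in(0,1)$ with $\beta=(1+\theta^2)/(2\theta^3)$, and put $\lambda=1/(\beta\theta)=2\theta^2/(1+\theta^2)$. Define $T^*$ by

$$a_1=\lambda\theta^2,\quad a_2=1,\quad a_3=2\theta^2,\quad b_1=\theta^2,\quad b_2=\theta\sqrt{1-\theta^2}.$$

Here $r=\theta$ and $a_3-a_1=\lambda$, and substitution gives $\Phi(T^*)=\lambda T^*$. Since

$$\chi:=\beta^{-2}\lambda^{-3}=(1+\theta^2)/2<1,$$

taking determinants shows that $\det T^*=0$. The trailing $2\times2$ block of $T^*$ is positive definite, with determinant $\theta^2(1+\theta^2)$.

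On the affine space $\{a_2=1\}$, the map $\hat\Phi(T)=\Phi(T)/a_2'$ fixes $T^*$. It is a local diffeomorphism there. Indeed, $T$ is recovered smoothly from $\Phi(T)$ by undoing the scaling and diagonalizing the trailing block, whose eigenvalues $a_1,a_3$ are distinct.

Let $D$ be the differential of $\det$ at $T^*$ on this space. It is nonzero, because the derivative with respect to $a_1$ is positive. Differentiating $\det\hat\Phi(T)=\beta^{-2}(a_2')^{-3}\det T$ gives

$$D\circ\hat\Phi'(T^*)=\chi D.$$

So $D$ vanishes on the generalized eigenspaces of all eigenvalues other than $\chi$. Consequently, $D$ does not vanish on the invariant subspace $E^s$ belonging to the eigenvalues of modulus less than one.

We now use the stable manifold theorem in the form that needs no hyperbolicity [14, Ch. 5 and its appendices]. Through a fixed point of a smooth local diffeomorphism there are arbitrarily small forward invariant $C^1$ discs, tangent to $E^s$, whose points converge to the fixed point under iteration. Since $D$ is nonzero on $E^s$, such a disc contains a matrix $T_0$ with $\det T_0>0$. Its trailing block is positive definite, and hence so is $T_0$.

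Take $A=T_0$, $x_0=A^{-1}e_1$ and $B_0=\operatorname{diag}(\beta^{-2},1,1)$, so that $B_1=I$. The matrices $T_k=\hat\Phi^k(T_0)$ tend to $T^*$, and $\det T_{k+1}/\det T_k\to\chi$. The right side of (28) is unchanged by scaling $T$, so it decays geometrically. Therefore $f_k-f^*$ has a positive limit. Finally, $s_k^TAs_k=2(f_k-f_{k+1})$ also decays geometrically, so $x_k$ converges. ∎

**Remark 2.** With exact line search, no other choice of weights removes the condition number either. Let $F(x)=Ax$ with $A$ positive definite, and use (3) with $B_{k+1}=B_k+w_kF_kF_k^T$ for arbitrary $w_k\ge0$. The vector $H_{k+1}F_k$ is parallel to $s_k$, and $F_{k+1}^Ts_k=0$. Hence $F_k^Ts_{k+1}=0$, and

$$x_k^TAx_{k+2}=x_k^TAx_{k+1}=x_{k+1}^TAx_{k+1}.$$

The Cauchy–Schwarz inequality gives $f_{k+1}^2\le f_kf_{k+2}$, so the ratio $f_{k+1}/f_k$ never decreases. For steepest descent this monotonicity is classical; see Akaike [15]. From a starting point with equality in the Kantorovich inequality, we get $f_k\ge((\kappa-1)/(\kappa+1))^{2k}f_0$ for all $k$ and all weights.

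The results combine into the following criterion.

**Theorem 4.3** Let $n\ge3$, $\beta>1$ and $0<\sigma_1\le\sigma_2<1$. The following statements are equivalent.

1) $\sigma_2<\sigma_*$.

2) For every $F$ satisfying Assumption A, every run of NRFA stops at or converges to $x^*$.

3) There is $\rho<1$, depending only on $n,\beta,\sigma_1,\sigma_2$, such that (13) holds for every such $F$ and every infinite run.

**Proof.** Theorem 3.1 shows that 1) implies 3), and 3) implies 2). If $\sigma_2\ge\sigma_*$, apply Theorem 4.1 with $\sigma=\sigma_2$, or Theorem 4.2 if $\sigma_2=1/2$. The resulting run satisfies (6) and contradicts 2). ∎

In particular, for $n\ge3$, safe Goldstein constants exist exactly when $\beta^{2-2/n}<2\beta-1$. For large $n$, this restricts $\beta-1$ to about $2/n$. This is a precise counterpart, for the normalized update, of the advice in [5] to keep the weight small.

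The examples in Theorem 4.1 are only shown to have a continuous Jacobian. We have not determined whether $\sigma_*$ remains the exact threshold when $F$ is restricted to affine maps.
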